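\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{ass}{Assumption}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Rs}{\mathcal R^{\circ}_{n,\kappa}}
\newcommand{\Rl}{\mathcal R_{n,\kappa}}
\newcommand{\KL}{\mathrm{KL}}

\title{Between deconvolution and registration: minimax intensity estimation from shifted Poisson trajectories of arbitrary depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe $n$ independent Poisson processes on the circle with intensities $\kappa\lambda(\cdot-\tau_i)$, where the random shifts $\tau_i$ have a known law $G$. The shape of $\lambda$ is to be estimated over a Sobolev ball of smoothness $s\ge2$ in which the first Fourier coefficient is bounded away from zero. We determine the minimax risk for all $n\geq2$ and all depths $\kappa>0$, up to constant factors in the risk and in the depth. It is the risk of a deconvolution problem whose eigenvalues come from the \emph{posterior} law of a shift, rather than from $G$. The law $G$ need not have a density: its Fourier coefficients only have to satisfy $\gamma_1\ne0$ and $|\gamma_\ell|+|\gamma_{\ell+1}|\ge c\,\ell^{1-s}$. For $\kappa\ge1$ we compute the rate, without logarithmic loss, for three families of laws that include Laplace, uniform and Gaussian shifts. Deconvolution of the pooled data turns out to be suboptimal by a power of $\kappa$, or even of $n$, and the classical degree of ill-posedness does not determine the rate.
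\end{abstract}

\section{Introduction}

Replicated event data are often recorded from an origin that changes between replicates. Reads along a genomic region and spikes following a stimulus are two examples. Bigot, Gadat, Klein and Marteau \cite{BGKM} modelled such data as Poisson processes whose intensities are random translates of a common function. There are two established ways to recover this function. One can pool all the points and remove the blur by deconvolution, or one can estimate each shift and register the trajectories. The first approach has been analysed for many trajectories with few points each, and the second for trajectories with many points. This paper asks what accuracy is possible for an arbitrary number of trajectories of arbitrary size.

The model is the following. Let $\tau_1,\dots,\tau_n$, $n\ge2$, be unobserved i.i.d.\ variables with a known law $G$ on $\T=\R/\Z$. Given the shifts, the observations $N^1,\dots,N^n$ are independent Poisson processes on $\T$ with intensities $\kappa\lambda(t-\tau_i)$. The known number $\kappa>0$ is called the \emph{depth}; the model of \cite{BGKM} is the case $\kappa=1$. We write $e_\ell(t)=e^{2\pi i\ell t}$, $\theta_\ell=\int_\T\lambda e_\ell$ and $\gamma_\ell=\int_\T e_\ell\,dG$.

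Fix known constants $b>0$ and $A\ge10b$. For $s\ge2$, let
$$
\Lambda_s=\Big\{\lambda\ge0:\ \sum_{\ell\in\Z}(1\vee|\ell|)^{2s}|\theta_\ell|^2\le A^2,\quad|\theta_1|\ge b\Big\}.
$$
The bound on $\theta_1$ is the usual identifiability condition of curve registration \cite{BGendre}. With the shape distance $d(\lambda,\lambda')=\min_{x\in\T}\|\lambda-\lambda'(\cdot-x)\|_2$, we consider the minimax risks
$$
\Rs=\inf_{\hat\lambda}\sup_{\lambda\in\Lambda_s}\E\,d^2(\hat\lambda,\lambda),\qquad
\Rl=\inf_{\hat\lambda}\sup_{\lambda\in\Lambda_s}\E\|\hat\lambda-\lambda\|_2^2 .
$$
We concentrate on the first. If $\gamma_1\neq0$ and $G$ has finite Fisher information, the second is of order $\Rs+1/n$.

For $\kappa=1$, $|\gamma_\ell|\asymp\ell^{-\nu}$ and $s>2\nu+1$, it is shown in \cite{BGKM} that the minimax rate over a full Besov ball is the deconvolution rate $n^{-2s/(2s+2\nu+1)}$, up to a logarithm. The corresponding result for curves in white noise is due to Bigot and Gadat \cite{BGadat}. On the registration side, Bigot and Gendre \cite{BGendre} attain the rate of known shifts for sampled curves, provided that the number of curves is at most a small power of the number of design points. Their Section~5 points out how far apart the two theories are. Panaretos and Zemel \cite{PZ} register point processes under general warps when the depth tends to infinity. For an unknown shift law and fixed Gaussian noise, logarithmic bounds are given in \cite{BoGa}. The literature on multi-reference alignment tracks the dependence on the noise level, either in fixed dimension \cite{Abbe,BNR} or under conditions that keep the Fourier transform of the signal from being too small \cite{ALSS,DFZ}. We are not aware of a result that connects deconvolution and registration for a given shift law.

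Our main result is such a connection. Let $W$ be the point $e_1(\tau)$ observed in planar Gaussian noise of variance $1/\kappa$. Suppose that $\gamma_1\ne0$ and $|\gamma_\ell|+|\gamma_{\ell+1}|\ge c\,\ell^{1-s}$. Then, up to constant factors in the risk and in $\kappa$, $\Rs$ is the minimax risk of a deconvolution problem with sample size $n\kappa$ in which
$$
\big|\E\,e_\ell(\tau)\big|^2\qquad\text{is replaced by}\qquad\E\,\big|\E[e_\ell(\tau)\mid W]\big|^2 .
$$
For $\kappa\ge1$, our upper and lower bounds also give the following explicit results.
\begin{itemize}
\item If $G$ has a density bounded above and below, $|\gamma_\ell|\asymp\ell^{-\nu}$ and $s\ge2\vee(\nu+1)$, there are three regimes. The shifts cost nothing as long as $n\lesssim\kappa^{s-1/2}$. The risk then stalls near $\kappa^{-s}$ over a polynomial range of $n$. Finally it equals $(n\kappa^{3/2})^{-2s/(2s+2\nu+1)}$ up to constants, so that the effective sample size is $\sqrt\kappa$ times the number of observed points.
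\item The index $\nu$ does not determine the rate. Laplace and Epanechnikov shifts both have $\nu=2$, but for $s\ge3$ their effective sample sizes in the last regime are $n\kappa^{3/2}$ and $n\kappa^2$.
\item The rate can change even at $\kappa=1$. For shifts uniform on an arc of any length $\delta<1$, it is $n^{-2s/(2s+3)}$. For Gaussian shifts, it is $(\log\log n/\log n)^{2s}$. Both are faster than the corresponding deconvolution rates.
\end{itemize}
These statements do not contradict the lower bound of \cite{BGKM}, which is built on nearly constant intensities. The condition $|\theta_1|\ge b$ excludes those, and it cannot be dropped (Remark~\ref{rem:flat}).

Several ingredients come from earlier work. It is classical that the score of incomplete data is a conditional expectation \cite{Louis}, and averages of squared transfer functions govern heteroscedastic and multichannel deconvolution \cite{DM,PS}. Unbiased estimation of polynomials is a standard device \cite{CaiLow}, which we analyse through the Fock space identity of \cite{LP}. Lemma~\ref{lem:chi} is a Poisson version of the moment expansion of \cite{BNR}. The step that makes our bounds meet is a two-sided comparison between the information on a shift carried by a Poisson trajectory and that carried by $W$, valid for every $G$ and every depth.

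The paper is organized as follows. Section~\ref{sec:inv} formulates the inverse problem, states the minimax rates and proves this comparison. Section~\ref{sec:up} constructs a spectral cut-off estimator and an adaptive one. Section~\ref{sec:low} contains the lower bound, and the explicit rates are computed in Section~\ref{sec:ex}. Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $\kappa$, $\ell$ or $\lambda$ and may change from line to line. The same applies to the constants in $\lesssim$ and $\asymp$.

\section{Inverse problem formulation}\label{sec:inv}

\subsection{Posterior eigenvalues and the minimax risk}

We identify $\C$ with $\R^2$. Let $\tau\sim G$ and $Z=e_1(\tau)$, and let $\xi$ be an independent standard Gaussian vector in $\R^2$. For $u>0$ and $\ell\in\Z$, define
$$
W_u=Z+u^{-1/2}\xi,\qquad\Gamma_\ell(u)=\E\,\big|\E[e_\ell(\tau)\mid W_u]\big|^2 .
$$
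Clearly $\Gamma_{-\ell}=\Gamma_\ell$, and $|\gamma_\ell|^2\le\Gamma_\ell(u)\le1$ by Jensen's inequality. The two extremes correspond to deconvolution and to perfect registration. By Lemma~\ref{lem:var} below, $\Gamma_\ell(u)$ is positive and nondecreasing in $u$. Hence the critical frequency
\begin{equation}\label{eq:M}
M_n(\kappa)=\min\Big\{L\in\{1,2,\dots\}:\ \frac1{n\kappa}\sum_{\ell=1}^L\frac1{\Gamma_\ell(\kappa)}\ge L^{-2s}\Big\}
\end{equation}
is nondecreasing in $\kappa$. It balances bias and variance in a Gaussian sequence model with squared eigenvalues $\Gamma_\ell(\kappa)$ and noise variance $1/(n\kappa)$.

\begin{ass}\label{ass:G}
One has $\gamma_1\ne0$, and there is $c_0>0$ such that $|\gamma_\ell|+|\gamma_{\ell+1}|\ge c_0\,\ell^{1-s}$ for all $\ell\ge1$.
\end{ass}

This assumption allows singular laws, irregular decay and infinitely many zeros.

\begin{theo}\label{th:main}
Let $s\ge2$ and let $G$ satisfy Assumption~\ref{ass:G}. There is a constant $C$, depending only on $s,A,b,c_0$ and $|\gamma_1|$, such that for all $n\ge2$ and all $\kappa>0$,
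$$
C^{-1}M_n(C\kappa)^{-2s}\ \le\ \Rs\ \le\ C\,M_n(\kappa/C)^{-2s}.
$$
\end{theo}

The upper bound only needs $\gamma_1\neq0$, and Theorem~\ref{th:low} gives lower bounds for every $G$. We do not claim that they match for every $G$. The passage to the $L^2$ loss is simple.

\begin{proposition}\label{prop:L2}
If $\gamma_1\ne0$, then $\Rs\le\Rl\le C(\Rs+1/n)$. If moreover $G$ has a density $g$ with $\sqrt g\in H^1(\T)$, then $\Rl\asymp\Rs+1/n$.
\end{proposition}

\subsection{Explicit rates}

We consider three families of laws with a density $g$. The first two come with exponents $\nu$ and $\beta$.
\begin{itemize}
\item[(O)] \emph{Ordinary smooth, full support.} The density is bounded above and away from zero, and $|\gamma_\ell|\asymp\ell^{-\nu}$ for $\ell\ge1$, so that $\nu>1/2$. Set $\beta=1/2$. The wrapped Laplace law is an example with $\nu=2$.
\item[(B)] \emph{Beta laws on an arc.} Here $g(x)\propto x^{\nu-1}(\delta-x)^{\nu-1}$ on $[0,\delta]$, with $\nu\ge1$ and $0<\delta<1$. Set $\beta=\nu/2$. The cases $\nu=1$ and $\nu=2$ are the uniform and Epanechnikov laws.
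\item[(S)] \emph{Supersmooth.} The density is bounded away from zero and $|\gamma_\ell|\le Ce^{-c\ell\log\ell}$ for $\ell\geq1$. This covers the wrapped Gaussian laws, the von Mises laws and the uniform law on $\T$.
\end{itemize}
Let $H_\kappa(y)=y\log(1+y/\kappa)$, and define $L_*=L_*(n,\kappa)>0$ by
$$
H_\kappa(L_*)=\log\big(e+n\kappa^{1/2-s}\big).
$$
If $\log n\le\kappa$, then $L_*^2\asymp\kappa\log(e+n\kappa^{1/2-s})$. If $\kappa$ is fixed and $n\to\infty$, then $L_*\asymp\log n/\log\log n$.

\begin{theo}\label{th:ex}
The following holds uniformly in $n\ge2$ and $\kappa\ge1$, with constants depending on $s,A,b$ and $G$.
\begin{itemize}
\item[(i)] In cases (O) and (B), for $s\ge2\vee(\nu+1)$,
$$
\Rs\asymp(n\kappa)^{-\frac{2s}{2s+1}}+\min\Big\{L_*^{-2s},\ \big(n\kappa^{1+\beta}\big)^{-\frac{2s}{2s+2\nu+1}}\Big\}.
$$
\item[(ii)] In case (S), for $s\ge2$,
$$
\Rs\asymp(n\kappa)^{-\frac{2s}{2s+1}}+L_*^{-2s}.
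$$
This rate is attained, uniformly over all laws $G$, by an estimator that does not use $G$.
\end{itemize}
\end{theo}

In part (i), the first term is the rate for known shifts, and it dominates when $n\le\kappa^{s-1/2}$. Between this value and $n=\kappa^{s+\nu-\beta-1/2}$, additional trajectories bring only a logarithmic gain. Beyond that point, up to logarithms, it pays to invert the posterior law of the shifts.

By comparison, deconvolution of the pooled points estimates $\theta_\ell$ with variance at least $\theta_0/(n\kappa|\gamma_\ell|^2)$. In case (O), this leads at best to the rate $(n\kappa)^{-2s/(2s+2\nu+1)}$, and for Gaussian shifts at $\kappa=1$ to $(\log n)^{-s}$. For uniform shifts on an arc, it is inconsistent when $\delta$ is rational. Even for badly approximable $\delta$, the deconvolution rate over Sobolev balls is only $n^{-2s/(2s+4)}$ \cite{JR}. Theorem~\ref{th:ex} gives $n^{-2s/(2s+3)}$ for every $\delta<1$.

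\subsection{Comparison of Gaussian and Poisson observations of a shift}

By a polynomial we mean a polynomial in the two real coordinates, with complex coefficients. It extends to $\C^2$. For a polynomial $F$, $z\in\R^2$ and $v>0$, set
$$
Q_v(F,z)=\sum_{r\ge0}\frac{v^r}{r!}\|D^rF(z)\|^2,\qquad\|D^rF\|^2=\sum_{j\in\{1,2\}^r}|\partial_{j_1}\cdots\partial_{j_r}F|^2 .
$$
Taylor's formula and the Cauchy--Schwarz inequality give, for $h\in\C^2$,
\begin{equation}\label{eq:taylor}
|F(z+h)|^2\le e^{|h|^2/v}Q_v(F,z),\qquad|F(z+h)-F(z)|^2\le\big(e^{|h|^2/v}-1\big)Q_v(F,z).
\end{equation}
Applying the first bound to every partial derivative of $F$ and summing, we get for $h\in\R^2$
\begin{equation}\label{eq:move}
Q_v(F,z+h)\le e^{|h|^2/v}Q_{2v}(F,z).
\end{equation}
If $F(z)=z^j$ or $\bar z^j$ and $|z|=1$, each of the $2^r$ derivatives of order $r\le j$ has modulus $j!/(j-r)!$. In this case
\begin{equation}\label{eq:mono}
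Q_v(F,z)=\sum_{r=0}^j\binom jr\frac{j!}{(j-r)!}(2v)^r\le(1+2vj)^j .
\end{equation}

\begin{lemma}\label{lem:var}
For every $G$, $\ell$ and $u$,
\begin{equation}\label{eq:var}
\Gamma_\ell(u)=\sup_{F\ne0}\frac{\big|\E[F(Z)e_\ell(\tau)]\big|^2}{\E\,Q_{1/u}(F,Z)},
\end{equation}
the supremum being over polynomials. In particular $\Gamma_\ell$ is nondecreasing, and for $\ell\ge1$,
\begin{equation}\label{eq:Glow}
\Gamma_\ell(u)\ge e^{-2\ell^2/u},\qquad\Gamma_\ell(u)\ge\frac u{u+2}\max\big(|\gamma_\ell|^2,|\gamma_{\ell+1}|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
By duality, $\Gamma_\ell(u)$ is the supremum of $|\E[\psi(W_u)e_\ell(\tau)]|^2/\E|\psi(W_u)|^2$ over square integrable $\psi$. Since $W_u$ has exponential moments, polynomials $\psi$ are dense. The map $\psi\mapsto F=\E\psi(\cdot+u^{-1/2}\xi)$ is a bijection of the space of polynomials, and $\E[\psi(W_u)\mid\tau]=F(Z)$. Expanding in Hermite polynomials of $\xi$ and integrating by parts gives
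\begin{equation}\label{eq:hermite}
\E|\psi(z+u^{-1/2}\xi)|^2=Q_{1/u}(F,z),
\end{equation}
which proves \eqref{eq:var}. For \eqref{eq:Glow}, take $F=\bar z^\ell$, $F=1$ and $F=z$, and use \eqref{eq:mono}.
\end{proof}

For a function $\Psi$ of a point configuration, let $\nabla_t\Psi(N)=\Psi(N+\delta_t)-\Psi(N)$. If $N$ is a Poisson process with intensity measure $\mu$ and $\Psi(N)$ is square integrable, Theorem~1.1 of \cite{LP} states that
\begin{equation}\label{eq:fock}
\E|\Psi(N)|^2=\sum_{r\ge0}\frac1{r!}\int\big|\E\nabla_{t_1}\cdots\nabla_{t_r}\Psi(N)\big|^2\,\mu(dt_1)\cdots\mu(dt_r).
\end{equation}
The next two lemmas use this identity in opposite directions. For a polynomial $F$ and a bounded function $\phi:\T\to\R^2$, define
$$
U_F(\phi,N)=\sum_{k\ge0}\frac1{k!}\sum_{(T_1,\dots,T_k)}D^kF(0)[\phi(T_1),\dots,\phi(T_k)],
$$
where the inner sum is over ordered $k$-tuples of distinct points of $N$.

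\begin{lemma}\label{lem:U}
Let $N$ be a Poisson process with finite intensity measure $\mu$. Let $z=\int\phi\,d\mu$ and $v\ge\int|\phi|^2d\mu$. Then $\E U_F(\phi,N)=F(z)$ and $\E|U_F(\phi,N)|^2\le Q_v(F,z)$.
\end{lemma}

\begin{proof}
The $k$-th factorial moment measure of $N$ is $\mu^{\otimes k}$, so the first claim is Taylor's formula. Moreover $\nabla_tU_F=U_{DF[\phi(t)]}$, and therefore
$$
\E\nabla_{t_1}\cdots\nabla_{t_r}U_F=D^rF(z)[\phi(t_1),\dots,\phi(t_r)].
$$
This has modulus at most $\|D^rF(z)\|\prod_p|\phi(t_p)|$. The second claim follows from \eqref{eq:fock}.
\end{proof}

\begin{lemma}\label{lem:conv}
Let $a>0$. Given $\tau\sim G$, let $N^{\flat}$ be a Poisson process with intensity $a(2+\cos2\pi(t-\tau))$. Then $\E\,|\E[e_\ell(\tau)\mid N^\flat]|^2\le\Gamma_\ell(a/2)$ for all $\ell$.
\end{lemma}

\begin{proof}
Write $e_1=(\varphi_1,\varphi_2)$ and $\mu_z=a(2+z_1\varphi_1+z_2\varphi_2)$, so that $N^\flat$ has conditional intensity $\mu_Z$. For $|z|\le1$, let $\E_z$ denote expectation under the intensity $\mu_z$. Let $\Psi$ be a bounded statistic that vanishes on configurations with more than $K$ points. Since $\int\mu_z=2a$,
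$$
F(z)=\E_z\Psi=e^{-2a}\sum_{k\le K}\frac1{k!}\int_{\T^k}\Psi(\delta_{t_1}+\dots+\delta_{t_k})\prod_{p}\mu_z(t_p)\,dt
$$
is a polynomial in $z$. Differentiating,
$$
\partial_{j_1}\cdots\partial_{j_r}F(z)=a^r\int_{\T^r}\E_z\Psi(N^\flat+\delta_{t_1}+\dots+\delta_{t_r})\prod_p\varphi_{j_p}(t_p)\,dt .
$$
Here $\Psi(N^\flat+\delta_{t_1}+\dots+\delta_{t_r})$ can be replaced by $\nabla_{t_1}\cdots\nabla_{t_r}\Psi$. Indeed, each additional term is constant in one of the variables, and $\int\varphi_j=0$. The functions $2^{r/2}\prod_p\varphi_{j_p}(t_p)$ are orthonormal and $\mu_z\ge a$, so Bessel's inequality gives
$$
\|D^rF(z)\|^2\le\Big(\frac a2\Big)^r\int_{\T^r}|\E_z\nabla_{t_1}\cdots\nabla_{t_r}\Psi|^2\prod_p\mu_z(t_p)\,dt .
$$
By \eqref{eq:fock}, $Q_{2/a}(F,z)\le\E_z|\Psi|^2$. Lemma~\ref{lem:var} then yields
$$
|\E[\Psi e_\ell(\tau)]|^2=|\E[F(Z)e_\ell(\tau)]|^2\le\Gamma_\ell(a/2)\,\E|\Psi|^2 .
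$$
As $K$ varies, these statistics are dense among square integrable functions of $N^\flat$, and the lemma follows by duality.
\end{proof}

\section{Spectral cut-off and adaptive estimation}\label{sec:up}

\subsection{Estimation of the Fourier coefficients}

Write $\theta_1=\rho\chi$ with $\rho\ge b$ and $|\chi|=1$. We estimate the translate $\lambda^\circ$ of $\lambda$ whose coefficients are $\theta^\circ_\ell=\bar\chi^{\ell}\theta_\ell$. Set
$$
c_1=\min\Big(1,\frac{b^2}{4A}\Big),\qquad v=\frac1{2c_1\kappa}.
$$
For $\ell\ge1$, let $\Pi_\ell$ be the projection onto the centred disc of radius $A\ell^{-2}$. This disc contains $\theta_\ell$ and $\theta_\ell^\circ$.

The first $n_1=\lfloor n/2\rfloor$ trajectories provide two pilot estimators. Let $\hat\rho\in[b,A]$ be such that $\hat\rho^2$ is the point of $[b^2,A^2]$ nearest to $n_1^{-1}\sum_{i\le n_1}U_{|z|^2}(e_1/\kappa,N^i)$. If $\gamma_1\ne0$, let $\hat\vartheta$ be a point of $\{|\vartheta|\ge b\}$ nearest to $(n_1\kappa\gamma_1)^{-1}\sum_{i\le n_1}\int e_1\,dN^i$, and put $\hat\chi=\hat\vartheta/|\hat\vartheta|$.

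Each remaining trajectory is split into $N^{i,1}$ and $N^{i,2}$ by tossing a fair coin for every point. Given $\tau_i$, these are independent Poisson processes with intensity $\kappa\lambda(\cdot-\tau_i)/2$. For $|\vartheta|\ge b$, let
$$
X^i_\ell=\frac2\kappa\int e_\ell\,dN^{i,1},\qquad Y^i(F,\vartheta)=U_F\Big(\frac{2e_1}{\kappa\vartheta},N^{i,2}\Big).
$$
Write $Z_i=e_1(\tau_i)$. Since $2\theta_0/(\kappa|\vartheta|^2)\le v$, Lemma~\ref{lem:U} gives
\begin{equation}\label{eq:XY}
\begin{aligned}
\E[X^i_\ell\,Y^i(F,\vartheta)\mid\tau_i]&=\theta_\ell\,e_\ell(\tau_i)\,F(\theta_1Z_i/\vartheta),\\
\E\big[|X^i_\ell\,Y^i(F,\vartheta)|^2\mid\tau_i\big]&\le\big(|\theta_\ell|^2+2A/\kappa\big)\,Q_v(F,\theta_1Z_i/\vartheta).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:var}, there is a polynomial $F_\ell$, which does not depend on $\lambda$, such that
\begin{equation}\label{eq:Fl}
\E[F_\ell(Z)e_\ell(\tau)]=1,\qquad\E\,Q_{2v}(F_\ell,Z)\le2/\Gamma_\ell(c_1\kappa).
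\end{equation}
For $\ell\geq1$, we define
$$
\hat\theta^{(1)}_\ell=\Pi_\ell\Big[\frac1{n-n_1}\sum_{i>n_1}X^i_\ell\,Y^i(\bar z^\ell,\hat\rho)\Big],\qquad
\hat\theta^{(2)}_\ell=\hat\chi^{-\ell}\,\Pi_\ell\Big[\frac1{n-n_1}\sum_{i>n_1}X^i_\ell\,Y^i(F_\ell,\hat\vartheta)\Big].
$$
The first estimator is a debiased registration and does not use $G$. The second would reduce to ordinary deconvolution if $F_\ell$ were the constant $1/\gamma_\ell$.

Let $\hat\theta_\ell=\hat\theta^{(1)}_\ell$ for $1\le\ell\le\sqrt\kappa$, and $\hat\theta_\ell=\hat\theta_\ell^{(2)}$ for $\ell>\sqrt\kappa$. Negative frequencies are obtained by conjugation. Finally, $\hat\theta_0=\hat\theta_0^{(1)}$ is the projection of $(n\kappa)^{-1}\sum_iN^i(\T)$ onto $[0,A]$. Its mean squared error is at most $C\epsilon_0$, where $\epsilon_0=1\wedge(n\kappa)^{-1}$.

\subsection{Upper bounds on the risk}

For real $L>0$, consider the spectral cut-off estimators
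$$
\hat\lambda_L=\sum_{|\ell|<L}\hat\theta_\ell\,e_{-\ell},\qquad\hat\lambda^{(1)}_L=\sum_{|\ell|<L}\hat\theta^{(1)}_\ell e_{-\ell}.
$$

\begin{theo}\label{th:up}
Let $s\ge2$, $\lambda\in\Lambda_s$ and $L>0$. If $\gamma_1\ne0$, then for all $\kappa>0$,
\begin{equation}\label{eq:up1}
\E\|\hat\lambda_L-\lambda^\circ\|_2^2\le C\Big(L^{-2s}+\epsilon_0+\frac1{n\kappa}\sum_{1\le\ell<L}\frac1{\Gamma_\ell(c_1\kappa)}\Big),
\end{equation}
where $C$ depends only on $A$, $b$ and $|\gamma_1|$. For every $G$ and all $\kappa\ge1$,
\begin{equation}\label{eq:up2}
\E\|\hat\lambda^{(1)}_L-\lambda^\circ\|_2^2\le C\Big(L^{-2s}+\frac{(1+L)\,e^{CH_\kappa(L)}}{n\kappa}\Big),
\end{equation}
where $C$ depends only on $A$ and $b$.
\end{theo}

By Jensen's inequality, the bounds remain true if the coin tosses are averaged out. The best cut-off depends on $s$. To remove this dependence, we combine medians of independent estimates \cite{NY} with hard thresholding \cite{DJ}.

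Let $k=\lceil8\log(e+n\kappa)\rceil$. Form $k$ disjoint groups of $n'=\lfloor n/k\rfloor$ trajectories, and compute $\hat\theta_\ell$, $\ell\ge1$, in each group. Let $\check\theta_\ell$ be the median of the $k$ values, taken separately for real and imaginary parts. With $C_0$ the constant of Proposition~\ref{prop:coef} below, set $\sigma_\ell^2=C_0/(n'\kappa\Gamma_\ell(c_1\kappa))$ and
$$
\hat\lambda^{h}=\hat\theta_0+2\,\mathrm{Re}\sum_{\ell\ge1}\check\theta_\ell\,\mathbf 1_{\{|\check\theta_\ell|>6\sigma_\ell\}}\,e_{-\ell}.
$$
The sum has finitely many nonzero terms, because $|\check\theta_\ell|\le\sqrt2A\ell^{-2}$.

\begin{theo}\label{th:adapt}
Suppose that $\gamma_1\ne0$ and $n\ge2k$. The estimator $\hat\lambda^h$ does not depend on $s$, and for every $s\ge2$,
$$
\sup_{\lambda\in\Lambda_s}\E\|\hat\lambda^h-\lambda^\circ\|_2^2\le C\log(e+n\kappa)\,M_n(c_1\kappa)^{-2s}.
$$
\end{theo}

\subsection{Proof of the upper bounds}

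\subsubsection{Proof of Theorems \ref{th:up} and \ref{th:adapt}}

Theorem~\ref{th:up} follows from Parseval's identity, Proposition~\ref{prop:coef} and the bound $\sum_{|\ell|\ge L}|\theta_\ell|^2\le A^2L^{-2s}$.

Next, for $M=M_n(c_1\kappa)$ we have
\begin{equation}\label{eq:bal}
\epsilon_0+\frac1{n\kappa}\sum_{1\le\ell<M}\frac1{\Gamma_\ell(c_1\kappa)}\le2\cdot4^sM^{-2s}.
\end{equation}
This is clear if $M=1$. If $M\ge2$, the first term is at most the second, which is at most $(M-1)^{-2s}$ by \eqref{eq:M}.

For Theorem~\ref{th:adapt}, fix $\ell\geq1$. By Chebyshev's inequality, each group estimate is within $2\sigma_\ell$ of $\theta_\ell^\circ$ with probability at least $3/4$. By Hoeffding's inequality, this holds for a strict majority of the groups, except on an event of probability at most $e^{-k/8}\le\epsilon_0$. When it does, $|\check\theta_\ell-\theta_\ell^\circ|\le3\sigma_\ell$, and the error after thresholding is at most $\min(|\theta_\ell|,9\sigma_\ell)$. On the exceptional event, the error is at most $3A\ell^{-2}$. Hence
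$$
\E\|\hat\lambda^h-\lambda^\circ\|_2^2\le C\Big(\epsilon_0+\sum_{\ell\ge1}\min(|\theta_\ell|^2,\sigma_\ell^2)\Big).
$$
It remains to split the sum at $M$ and to use \eqref{eq:bal} and $n'\ge n/(2k)$. \qed

\subsubsection{Technical results}

\begin{proposition}\label{prop:coef}
Let $\lambda\in\Lambda_2$ and $\ell\ge1$. For every $G$ and all $\kappa\ge1$,
\begin{equation}\label{eq:c1}
\E|\hat\theta^{(1)}_\ell-\theta^\circ_\ell|^2\le\frac{Ce^{CH_\kappa(\ell)}}{n\kappa},\qquad C=C(A,b).
\end{equation}
If $\gamma_1\ne0$, then for all $\kappa>0$,
\begin{equation}\label{eq:c2}
\E|\hat\theta_\ell-\theta_\ell^\circ|^2\le\frac{C_0}{n\kappa\,\Gamma_\ell(c_1\kappa)},\qquad C_0=C_0(A,b,|\gamma_1|).
\end{equation}
\end{proposition}

\begin{proof}
\underline{Proof of \eqref{eq:c1}}. By Lemma~\ref{lem:U}, $U_{|z|^2}(e_1/\kappa,N^i)$ has conditional mean $\rho^2$ whatever the value of $\tau_i$. Its conditional variance is at most $4\rho^2A/\kappa+4A^2/\kappa^2$. Therefore $r=\rho/\hat\rho$ satisfies $\E|r-1|^2\le C/(n\kappa)$.

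By homogeneity, $\hat\theta_\ell^{(1)}=\Pi_\ell[r^\ell S]$, where $S$ is the average of the variables $X^i_\ell\,Y^i(\bar z^\ell,\rho)$. By \eqref{eq:XY}, these have mean $\theta_\ell^\circ$. Let $V=(1+2v\ell)^\ell$. Then $V\le e^{CH_\kappa(\ell)}$ and $V-1\le V\log V\le2v\ell^2V$. By \eqref{eq:mono} and \eqref{eq:XY}, the variance of each variable is at most
$$
|\theta_\ell|^2(V-1)+2AV/\kappa\le CV/\kappa .
$$
On the event $\{|r-1|\le1/\ell\}$, we have
$$
|\hat\theta_\ell^{(1)}-\theta_\ell^\circ|\le e\,|S-\theta_\ell^\circ|+e\,\ell\,|\theta_\ell|\,|r-1|,
$$
and the right-hand side has second moment at most $CV/(n\kappa)$. The complementary event has probability at most $C\ell^2/(n\kappa)$, and the squared error never exceeds $4A^2\ell^{-4}$. This proves \eqref{eq:c1}.

\underline{Proof of \eqref{eq:c2}}. If $\ell\le\sqrt\kappa$, then $\kappa\ge1$ and $H_\kappa(\ell)\le1$, so \eqref{eq:c2} follows from \eqref{eq:c1} and $\Gamma_\ell\le1$.

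Now let $\ell>\sqrt\kappa$, so that $\ell^2\ge1\vee\kappa$. Write $\Gamma=\Gamma_\ell(c_1\kappa)$ and $\zeta=\theta_1/\hat\vartheta$. The average that defines $\hat\vartheta$ has mean $\theta_1$ and variance at most $(A^2+A/\kappa)/(n_1|\gamma_1|^2)$. The projection at most doubles its error. Hence
\begin{equation}\label{eq:pilot}
\E|\zeta-1|^2+\E|\hat\chi-\chi|^2\le\frac{C(1\vee\kappa)}{n\kappa}.
\end{equation}
In particular,
\begin{equation}\label{eq:pilot2}
\E\,\frac{|\zeta-1|^2}{v}\le\frac{C\ell^4}{n\kappa},\qquad\E|\hat\chi^{\ell}-\chi^{\ell}|^2\le\frac{C\ell^4}{n\kappa}.
\end{equation}
Let $S'$ be the average of the $X^i_\ell\,Y^i(F_\ell,\hat\vartheta)$. Condition on the pilot sample, and suppose that $|\zeta-1|^2\le v$. By \eqref{eq:XY}, \eqref{eq:move} and \eqref{eq:Fl}, the variance of $S'$ is at most
$$
\frac2n\Big(\frac{A^2}{\ell^4}+\frac{2A}\kappa\Big)\frac{2e}\Gamma\le\frac C{n\kappa\Gamma}.
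$$
By \eqref{eq:XY}, \eqref{eq:taylor} and \eqref{eq:Fl}, its squared bias as an estimator of $\theta_\ell$ is
$$
|\theta_\ell|^2\,\big|\E[(F_\ell(\zeta Z)-F_\ell(Z))e_\ell(\tau)\mid\zeta]\big|^2\le\frac{A^2}{\ell^4}\cdot\frac{2|\zeta-1|^2}v\cdot\frac2\Gamma .
$$
By \eqref{eq:pilot2}, this has expectation at most $C/(n\kappa\Gamma)$. The event $\{|\zeta-1|^2>v\}$ has probability at most $C\ell^4/(n\kappa)$, and there $|\Pi_\ell S'-\theta_\ell|^2\le4A^2\ell^{-4}$. Thus $\E|\Pi_\ell S'-\theta_\ell|^2\le C/(n\kappa\Gamma)$. Finally,
$$
|\hat\theta_\ell^{(2)}-\theta_\ell^\circ|\le|\Pi_\ell S'-\theta_\ell|+A\ell^{-2}|\hat\chi^\ell-\chi^\ell|,
$$
and \eqref{eq:pilot2} completes the proof.
\end{proof}

\section{Lower bound on the minimax risk}\label{sec:low}

\subsection{Main result}

\begin{theo}\label{th:low}
There is $c>0$, depending only on $A$ and $b$, such that for every law $G$, all $s\ge2$, $n\ge2$, $\kappa>0$ and every integer $L\ge1$,
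\begin{equation}\label{eq:low1}
\Rs\ge c\min\Big\{L^{-2s},\ \frac1{n\kappa}\sum_{\ell=1}^L\frac1{q_\ell}\Big\},\qquad q_\ell=1\wedge\big(\Gamma_\ell(2b\kappa)+\kappa L^{-2s}\big).
\end{equation}
If $L\ge\sqrt\kappa$, then also
\begin{equation}\label{eq:low2}
\Rs\ge c\min\Big\{L^{-2s},\ \frac1{n\kappa\,\bar q}\Big\},\qquad\bar q=\sup_{m\ge L}\Gamma_m(2b\kappa).
\end{equation}
\end{theo}

When $\kappa$ is large, the law of a trajectory is far from that of a homogeneous process, so its likelihood cannot be expanded directly. We therefore write each trajectory as a superposition of two processes. The first carries information on the shift only, and is controlled by Lemma~\ref{lem:conv}. Given the first, the second is nearly homogeneous.

\subsection{Test functions}

Let $f$ be a real even function with mean zero whose Fourier coefficients satisfy $\sum_\ell|\ell|^{2s}|f_\ell|^2\le1/36$. Then $\|f\|_\infty\le1/2$ by the Cauchy--Schwarz inequality. Put
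\begin{equation}\label{eq:test}
\lambda_f(t)=3b(2+\cos2\pi t)+3b(1+f(t)).
\end{equation}
Its first coefficient is real and at least $3b(1/2-1/6)=b$. Its Sobolev norm is at most $3b(\sqrt{9.5}+1/6)\le10b$. Hence $\lambda_f\in\Lambda_s$ and $\lambda_f^\circ=\lambda_f$.

\begin{lemma}\label{lem:dist}
For $\lambda,\lambda'\in\Lambda_s$, one has $\|\lambda^\circ-\lambda'^\circ\|_2\le(1+A/b)\,d(\lambda,\lambda')$.
\end{lemma}

\begin{proof}
Choose $x$ such that $d=d(\lambda,\lambda')=\|\lambda^\circ-\lambda'^\circ(\cdot-x)\|_2$. The first coefficients $\rho,\rho'\ge b$ of $\lambda^\circ,\lambda'^\circ$ satisfy $d\ge|\rho-\rho'e_1(x)|\ge b|1-e_1(x)|$. Since $|1-e_\ell(x)|\le|\ell||1-e_1(x)|$, we get $\|\lambda'^\circ-\lambda'^\circ(\cdot-x)\|_2\le Ad/b$. The triangle inequality concludes.
\end{proof}

\subsection{Divergence between shifted Poisson processes}

Let $\pi$ be any probability on $\T$, let $a>0$, and write $f^x=f(\cdot-x)$. Denote by $P_f^\pi$ the law of a Poisson process with intensity $a(1+f^x)$, where $x\sim\pi$.

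\begin{lemma}\label{lem:chi}
Let $f$ and $\tilde f$ have mean zero and be bounded by $1/2$ in absolute value, and suppose that $a\|f\|_2^2\le1$. Then
$$
\KL(P^\pi_{\tilde f}\,\|\,P_f^\pi)\le e^{37}\sum_{k\ge1}\frac{(4a)^k}{k!}\|\Delta_k\|^2_{L^2(\T^k)},\qquad\Delta_k=\int\big[(f^x)^{\otimes k}-(\tilde f^x)^{\otimes k}\big]\,\pi(dx).
$$
\end{lemma}

\begin{proof}
Let $\E_0$ refer to the homogeneous process with intensity $a$. With respect to it, the intensity $a(1+f)$ has likelihood $p_f=e^{-a\int f}\prod_T(1+f(T))$. Define $\bar f$ by
$$
\log(1+\bar f)=\int\log(1+f^x)\,\pi(dx).
$$
Then $|\bar f|\le1/2$, and
$$
\|\bar f\|_2\le\tfrac32\|\log(1+\bar f)\|_2\le\tfrac32\|\log(1+f)\|_2\le3\|f\|_2,\qquad\int\bar f\ge\int\log(1+f)\ge-\|f\|_2^2 .
$$
Let $p$ and $\tilde p$ be the likelihoods of $P_f^\pi$ and $P^\pi_{\tilde f}$. By Jensen's inequality,
$$
p\ge\prod_T(1+\bar f(T))=e^{a\int\bar f}p_{\bar f}\ge e^{-1}p_{\bar f}.
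$$
The Kullback--Leibler divergence is at most the $\chi^2$ divergence, and thus at most $e\,\E_0[(p-\tilde p)^2/p_{\bar f}]$. For bounded $f',f''$, the exponential formula for Poisson processes gives
$$
\E_0\frac{p_{f'}\,p_{f''}}{p_{\bar f}}=\exp\Big(a\int\frac{(f'-\bar f)(f''-\bar f)}{1+\bar f}\Big).
$$
Expanding the exponential and using $1+\bar f\ge1/2$, we obtain
$$
\E_0\frac{(p-\tilde p)^2}{p_{\bar f}}\le\sum_{k\ge1}\frac{(2a)^k}{k!}\|\bar\Delta_k\|^2,\qquad\bar\Delta_k=\int\big[(f^x-\bar f)^{\otimes k}-(\tilde f^x-\bar f)^{\otimes k}\big]\pi(dx).
$$
Now expand the tensor powers into $2^k$ terms. By the Cauchy--Schwarz inequality,
$$
\|\bar\Delta_k\|^2\le2^k\sum_{j=1}^k\binom kj\|\bar f\|_2^{2(k-j)}\|\Delta_j\|^2 .
$$
Summing over $k$ gives the bound $e^{4a\|\bar f\|_2^2}\sum_{j\ge1}(4a)^j\|\Delta_j\|^2/j!$, and $4a\|\bar f\|_2^2\le36$.
\end{proof}

From now on, $a=3b\kappa$, and $\PP_f$ is the law of one trajectory when $\lambda=\lambda_f$. For real numbers $\alpha_1,\dots,\alpha_L$ and $\omega\in\{-1,1\}^L$, let
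$$
f_\omega=\sum_{\ell=1}^L\omega_\ell\,\alpha_\ell\,(e_\ell+e_{-\ell}).
$$
We require that $\sum_\ell\alpha_\ell^2\le\varepsilon L^{-2s}$, with $\varepsilon\le\min(1/72,1/(6b))$. Then $f_\omega$ is admissible in \eqref{eq:test}, and $a\|f_\omega\|_2^2\le\kappa L^{-2s}$.

\begin{lemma}\label{lem:KL}
If $\omega$ and $\omega'$ differ only in coordinate $\ell$, then $\KL(\PP_{f_{\omega'}}\|\PP_{f_\omega})\le C\kappa\alpha_\ell^2q_\ell$, with $C=C(b)$. If $\ell=L\ge\sqrt\kappa$ and $\alpha_j=0$ for all $j<L$, the same holds with $\bar q$ in place of $q_\ell$.
\end{lemma}

\begin{proof}
Write $f=f_\omega$ and $\tilde f=f_{\omega'}$. Given $\tau$, a trajectory is the superposition of independent Poisson processes $N^\flat$ and $N^\sharp$ corresponding to the two terms of \eqref{eq:test}. Revealing both can only increase the divergence.

If $\tau$ is revealed as well, the divergence is at most $a\int(f-\tilde f)^2/(1+f)\le16a\alpha_\ell^2$. This settles the case $q_\ell=1$. In the remaining cases, $a\|f\|_2^2\le\kappa L^{-2s}\le1$.

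The law of $N^\flat$ does not depend on $f$, and neither does the conditional law $\pi$ of $\tau$ given $N^\flat$. Given $N^\flat$, the process $N^\sharp$ has law $P_f^\pi$. Therefore
$$
\KL(\PP_{\tilde f}\|\PP_f)\le\E\,\KL(P_{\tilde f}^\pi\|P_f^\pi),
$$
and Lemma~\ref{lem:chi} applies for each value of $\pi$. Put $\pi_m=\int e_m\,d\pi$. Lemma~\ref{lem:conv} gives $\E|\pi_m|^2\le\Gamma_m(a/2)\le\Gamma_m(2b\kappa)$. By Parseval's identity,
\begin{equation}\label{eq:Delta}
\|\Delta_k\|^2=4\sum_{m}|\pi_{m_1+\dots+m_k}|^2\prod_{p=1}^k\alpha_{|m_p|}^2,
\end{equation}
where the sum is over the $m\in\{\pm1,\dots,\pm L\}^k$ with an odd number of entries equal to $\pm\ell$. Hence $\E\|\Delta_1\|^2\le8\alpha_\ell^2\Gamma_\ell(2b\kappa)$, and $\|\Delta_k\|^2\le8k\alpha_\ell^2\|f\|_2^{2k-2}$ for $k\ge2$. It follows that
$$
\KL(\PP_{\tilde f}\|\PP_f)\le32e^{37}a\alpha_\ell^2\Big(\Gamma_\ell(2b\kappa)+e^{4a\|f\|_2^2}-1\Big)\le C\kappa\alpha_\ell^2\big(\Gamma_\ell(2b\kappa)+\kappa L^{-2s}\big),
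$$
which is the first claim.

In the setting of the second claim, $m_1+\dots+m_k$ is an odd multiple of $L$ in every nonzero term of \eqref{eq:Delta}. Thus $\E\|\Delta_k\|^2\le4\|f\|_2^{2k}\bar q$, and summing over $k$ gives the result.
\end{proof}

\subsection{Assouad's cube and proof of Theorem \ref{th:low}}

We use Assouad's argument \cite[Chapter~2]{Tsy}. Let $S=(n\kappa)^{-1}\sum_{\ell\le L}q_\ell^{-1}$, and choose
$$
\alpha_\ell^2=\frac\varepsilon{n\kappa q_\ell}\min\Big(1,\frac{L^{-2s}}S\Big),\qquad\text{so that}\qquad\sum_{\ell=1}^L\alpha_\ell^2=\varepsilon\min(S,L^{-2s}).
$$
By Lemma~\ref{lem:KL}, the laws of the whole sample at two adjacent vertices have divergence at most $C\varepsilon$. For $\varepsilon=\varepsilon(b)$ small enough, Pinsker's inequality bounds their total variation distance by $1/2$. Consequently, if $\omega$ is uniform on the cube, any estimator of $\omega_\ell$ is wrong with probability at least $1/4$.

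Given an estimator $\hat\lambda$, let $\hat\omega$ minimize $d(\hat\lambda,\lambda_{f_{\omega'}})$ over $\omega'$. By the triangle inequality and Lemma~\ref{lem:dist},
$$
d^2(\hat\lambda,\lambda_{f_\omega})\ge\tfrac14d^2(\lambda_{f_{\hat\omega}},\lambda_{f_\omega})\ge c\sum_{\ell=1}^L\alpha_\ell^2\,\mathbf 1_{\{\hat\omega_\ell\ne\omega_\ell\}}.
$$
Taking expectations proves \eqref{eq:low1}. For \eqref{eq:low2}, repeat the argument with $\alpha_L^2=\varepsilon\min(L^{-2s},(n\kappa\bar q)^{-1})$ and all other $\alpha_\ell$ equal to zero. \qed

\begin{remark}\label{rem:flat}
Without the condition $|\theta_1|\ge b$, the first term of \eqref{eq:test} can be omitted, so that $\pi=G$. The same proof then bounds the minimax $L^2$ risk from below by the right-hand side of \eqref{eq:low1}, with $|\gamma_\ell|^2$ in place of $\Gamma_\ell(2b\kappa)$. In case (O), for $s\ge\nu+1$ and $n$ above a fixed power of $\kappa\geq1$, this gives the order $(n\kappa)^{-2s/(2s+2\nu+1)}$, in agreement with \cite{BGKM}. The gain $\kappa^\beta$ is thus lost on nearly constant intensities.
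\end{remark}

\subsection{Proof of Theorem \ref{th:main} and Proposition \ref{prop:L2}}

\begin{proof}[Proof of Theorem \ref{th:main}]
The upper bound follows from \eqref{eq:up1} with $L=M_n(c_1\kappa)$ and from \eqref{eq:bal}.

For the lower bound, let $K=1\vee2b$ and $L=M_n(K\kappa)$. We claim that $q_\ell\le C\,\Gamma_\ell(K\kappa)$ for $1\le\ell\le L$. If $\ell\le\sqrt\kappa$, then $\Gamma_\ell(\kappa)\ge e^{-2}$ by \eqref{eq:Glow}, while $q_\ell\le1$. If $\ell>\sqrt\kappa$, then \eqref{eq:Glow} and Assumption~\ref{ass:G} give
$$
\kappa L^{-2s}\le(1\wedge\kappa)\,\ell^{2-2s}\le12\,c_0^{-2}\,\Gamma_\ell(\kappa).
$$
This proves the claim. By \eqref{eq:low1} and \eqref{eq:M}, $\Rs\ge cL^{-2s}$. Since $M_n$ is nondecreasing, one constant $C$ serves in all four places.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:L2}]
The first inequality holds because $d$ is at most the $L^2$ distance. For the second, replace an estimator $\hat\lambda$ by a $d$-nearest point $\tilde\lambda$ of the compact set $\Lambda_s$. This at most doubles its error. By Lemma~\ref{lem:dist}, the function with coefficients $\hat\chi^\ell\tilde\theta^\circ_\ell$ is within $Cd(\hat\lambda,\lambda)+A|\hat\chi-\chi|$ of $\lambda$ in $L^2$. By \eqref{eq:pilot}, $\E|\hat\chi-\chi|^2\le C(1/n+\epsilon_0)$. Moreover $\epsilon_0\le C\Rs$, by \eqref{eq:low1} with $L=1$.

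For the last claim, compare any $\lambda\in\Lambda_s$ with $\lambda(\cdot-x)$, where $x=\varepsilon n^{-1/2}$. Their $L^2$ distance is at least $b|1-e_1(x)|$. Passing from one to the other amounts to translating $G$ by $x$. The squared Hellinger distance between the two laws of the sample is therefore at most $nx^2\|(\sqrt g)'\|_2^2$. For small $\varepsilon$, the two-point bound gives $\Rl\ge c/n$.
\end{proof}

\section{Computation of the explicit rates}\label{sec:ex}

In this section $\kappa\ge1$, and $u$ is one of the numbers $c_1\kappa$ and $2b\kappa$. Constants may depend on $G$. We write $H=H_\kappa$ and use the following elementary facts. The ratio $H(y)/y$ is increasing, $H(y/2)\ge H(y)/4$, $H_u\asymp H$ and $H(\sqrt\kappa)\le1$. Finally,
\begin{equation}\label{eq:H}
H(y)\ge(\log2)\,y/\sqrt\kappa\qquad\text{for }y\ge\sqrt\kappa .
\end{equation}
Set $B=\kappa^\beta$ in cases (O) and (B), so that $1\le B\le\kappa^\nu$. In case (S), set $B=0$ and, for definiteness, $\nu=1$.

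\subsection{Bounds on the posterior eigenvalues}

\begin{proposition}\label{prop:Gamma}
In the three cases, for all integers $\ell\ge\sqrt\kappa$,
$$
cB\ell^{-2\nu}\le\Gamma_\ell(u)\le C\big(B\ell^{-2\nu}+e^{-cH(\ell)}\big).
$$
\end{proposition}

\begin{proof}
We move the contour of integration in the numerator of \eqref{eq:var}. The map $z(x)=(\cos2\pi x,\sin2\pi x)$ extends to an entire map into $\C^2$. For real $x$ and $y\ge0$,
$$
|z(x+iy)-z(x)|^2=(\cosh2\pi y-1)^2+\sinh^22\pi y\le(e^{2\pi y}-1)^2 .
$$
Let $Y=(4\pi)^{-1}\log(1+\ell/u)$, so that $\pi\ell Y=H_u(\ell)/4$. For $0\le y\le Y$,
\begin{equation}\label{eq:contour}
u\,|z(x+iy)-z(x)|^2\le u(e^{4\pi y}-1)\tanh(\pi y)\le\pi\ell y .
\end{equation}

\underline{The uniform law on $\T$}. Denote its eigenvalues $\Gamma_j(u)$ by $w_j$. For any $\ell\geq1$, integrate the periodic function $F(z(\cdot))e_\ell$ along the line $\mathrm{Im}=Y$. By \eqref{eq:taylor} and \eqref{eq:contour},
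$$
\Big|\int_0^1F(z(x))e_\ell(x)\,dx\Big|^2\le e^{-4\pi\ell Y}e^{\pi\ell Y}\int_0^1Q_{1/u}(F,z(x))\,dx .
$$
Together with \eqref{eq:Glow} and \eqref{eq:H}, this shows that
\begin{equation}\label{eq:w}
e^{-2j^2/u}\le w_j\le e^{-cH(|j|)}\quad(j\in\Z),\qquad\sum_{j\in\Z}w_j\le C\sqrt\kappa .
\end{equation}

\underline{Cases (O) and (S)}. Write $W_u=Re_1(\Theta)$, and let $\E'$ denote expectation when $\tau$ is uniform on $\T$. Under this law, $\Theta$ is uniform and independent of $R$. The posterior density of $\tau$ has the form $\sum_jk_j(R)e_j(\Theta-\cdot)$, with $\E'|k_j(R)|^2=w_j$. Let $J_\ell$ be the integral of $e_\ell g$ against this density:
$$
J_\ell=\sum_j\gamma_{\ell-j}\,k_j(R)\,e_j(\Theta).
$$
When $\tau\sim G$, the law of $W_u$ has density $J_0$ with respect to the previous one, and $\E[e_\ell(\tau)\mid W_u]=J_\ell/J_0$. Since $\inf g\le J_0\le\sup g$,
\begin{equation}\label{eq:convol}
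\Gamma_\ell(u)=\E'\frac{|J_\ell|^2}{J_0}\asymp\sum_{j\in\Z}|\gamma_{\ell-j}|^2w_j .
\end{equation}
By \eqref{eq:w}, the terms with $|j|>\ell/2$ contribute at most $\|g\|_2^2e^{-cH(\ell)}$. In case (S), the other terms contribute at most
$$
\sum_{m\ge\ell/2}|\gamma_m|^2\le Ce^{-c\ell\log(1+\ell)}\le Ce^{-cH(\ell)}.
$$
In case (O), they contribute at most $C\sqrt\kappa\,\ell^{-2\nu}$, and the terms with $-\sqrt\kappa\le j\le0$ give the lower bound.

\underline{Case (B), upper bound}. Let $F$ satisfy $\E Q_{1/u}(F,Z)=1$, and put $\eta=\delta/(4\sqrt\kappa)$. For $x\in[0,\delta]$, let $I_x=[x-\eta,x+\eta]\cap[0,\delta]$ and
$$
D(x)=\eta+\min(x,\delta-x),\qquad m(x)^2=\frac1\eta\int_{I_x}Q_{1/u}(F,z(x'))\,G(dx').
$$
Then $G(I_x)\ge c\eta D(x)^{\nu-1}$, $m^2\le1/\eta$ and $\int_0^\delta m^2\le2$. For $x'\in I_x$ and $0\le y\le Y$, \eqref{eq:contour} gives $u|z(x+iy)-z(x')|^2\le2\pi\ell y+C$. Apply \eqref{eq:taylor} at $z(x')$, and average over $x'\in I_x$ with respect to $G$. This yields
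\begin{equation}\label{eq:point}
\big|F(z(x+iy))\,e_\ell(x+iy)\big|\le Ce^{-\pi\ell y}\,m(x)\,D(x)^{-(\nu-1)/2}.
\end{equation}
With principal branches, $g$ is continuous on the rectangle $[0,\delta]+i[0,Y]$ and analytic inside. Hence $\E[F(Z)e_\ell(\tau)]$ is a sum of integrals over the three other sides.

On the vertical sides, $|g|\le Cy^{\nu-1}(1+y)^{\nu-1}$. By \eqref{eq:point}, they contribute at most
$$
C\eta^{-\nu/2}\int_0^\infty e^{-\pi\ell y}y^{\nu-1}(1+y)^{\nu-1}dy\le C\kappa^{\nu/4}\ell^{-\nu}.
$$
On the top side, $|g(x+iY)|\le CD(x)^{\nu-1}(1+Y/\eta)^{2\nu-2}$, and $1/\eta\le C\ell$. This side contributes at most $Ce^{-\pi\ell Y}(1+\ell Y)^{2\nu-2}\le Ce^{-cH(\ell)}$. The upper bound now follows from \eqref{eq:var}.

\underline{Case (B), lower bound}. Use the same rectangle with $F=1$, and let its height tend to infinity. Since $g(\delta+iy)=\overline{g(iy)}$, we find a complex constant $c_\nu\ne0$ such that
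\begin{equation}\label{eq:bessel}
\gamma_m=m^{-\nu}\big(c_\nu+\bar c_\nu e_m(\delta)\big)+O(m^{-\nu-1}),\qquad m\ge1 .
\end{equation}
Let $J=\lceil\sqrt\kappa\rceil$ and $p=\lceil\nu\rceil$. Consider the holomorphic polynomial
$$
F(z)=(z-e_1(\delta))\Big(\frac1J\sum_{j=0}^{J-1}z^j\Big)^p=\sum_ja_jz^j .
$$
It has degree at most $pJ$, it vanishes at $e_1(\delta)$, and $\sum_j|a_j|\le2$. By \eqref{eq:bessel},
$$
\E[F(Z)e_\ell(\tau)]=\sum_ja_j\gamma_{\ell+j}=\ell^{-\nu}\big(c_\nu(1-e_1(\delta))+O(J/\ell)\big).
$$
Its modulus is at least $c\ell^{-\nu}$ once $\ell\ge C'\sqrt\kappa$, for a large constant $C'$.

Since $F$ is harmonic, \eqref{eq:hermite} gives $Q_{1/u}(F,z)=\E|F(z')|^2$ with $z'=z+u^{-1/2}\xi$. For $|z|=1$, using $Ju^{-1/2}\le C$,
$$
\Big|\frac1J\sum_{j<J}z'^j\Big|\le\frac{3(1\vee|z'|)^J}{1+J|z'-1|}\le\frac{3e^{C|\xi|}(1+C|\xi|)}{1+J|z-1|}.
$$
Hence $Q_{1/u}(F,z)\le C(1+J|z-1|)^{-2p}$. As $|e_1(x)-1|\ge cx$ on $[0,\delta]$,
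$$
\E Q_{1/u}(F,Z)\le C\int_0^\delta\frac{x^{\nu-1}\,dx}{(1+Jx)^{2p}}\le CJ^{-\nu}.
$$
By \eqref{eq:var}, the lower bound holds for $\ell\ge C'\sqrt\kappa$. For $\sqrt\kappa\le\ell\le C'\sqrt\kappa$, it follows from \eqref{eq:Glow}, because $B\ell^{-2\nu}\le1$.
\end{proof}

\subsection{Proof of Theorem \ref{th:ex}}

Set
$$
x=n\kappa^{1/2-s},\qquad L_0=(n\kappa)^{\frac1{2s+1}}=\sqrt\kappa\,x^{\frac1{2s+1}},\qquad L_1=(n\kappa B)^{\frac1{2s+2\nu+1}}.
$$
Both parts of the theorem assert that $\Rs\asymp L_0^{-2s}+(L_*\vee L_1)^{-2s}$. From $H(\sqrt\kappa)\le1$ and \eqref{eq:H}, we have $\sqrt\kappa\le L_*\le C\sqrt\kappa\log(e+x)$.

\underline{Upper bound}. If $x\le1$, then $L_0\le\sqrt\kappa$, and \eqref{eq:up2} with $L=L_0$ gives the bound $CL_0^{-2s}$. If $x>1$, take $L=\varepsilon L_*$, with $\varepsilon$ so small that $e^{CH(L)}\le(e+x)^{1/2}$. The second term in \eqref{eq:up2} is then at most
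$$
CL_*^{-2s}\,(L_*/\sqrt\kappa)^{2s+1}\,(e+x)^{1/2}/x\le CL_*^{-2s}.
$$
These bounds hold for every $G$, and the estimator does not use $G$. This proves the upper bound in (ii), and in (i) when $L_1\le L_*$.

Suppose now that $L_1>L_*$. We have $\gamma_1\ne0$. In case (O) this is assumed. In case (B), $G$ is a mixture of uniform laws on arcs of length less than $1$ centred at $\delta/2$, so that $e_1(-\delta/2)\gamma_1>0$. By \eqref{eq:Glow}, Proposition~\ref{prop:Gamma} and $B\le\kappa^\nu\le L_1^{2\nu}$,
$$
1+\sum_{1\le\ell<L_1}\Gamma_\ell(c_1\kappa)^{-1}\le C\big(\sqrt\kappa+L_1^{2\nu+1}/B\big)\le CL_1^{2\nu+1}/B=Cn\kappa L_1^{-2s}.
$$
Thus \eqref{eq:up1} with $L=L_1$ gives the bound $CL_1^{-2s}$.

\underline{Lower bound}. Since $q_\ell\le1$, \eqref{eq:low1} with $L=\lceil L_0\rceil$ gives $\Rs\ge cL_0^{-2s}$. This suffices if $x\le1$, because then $L_0\le L_*$.

Let $x>1$, and take $L=\lceil K(L_*\vee L_1)\rceil$ for a constant $K\ge2$. For $\ell\ge L/2$ we have $H(\ell)\ge(K/2)\log(e+x)$. If $K$ is large enough, Proposition~\ref{prop:Gamma} therefore gives
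$$
\Gamma_\ell(2b\kappa)\le C\big(BL^{-2\nu}+x^{-2}\big)\qquad\text{for all }\ell\ge L/2 .
$$
Keeping only these frequencies in \eqref{eq:low1}, we obtain $\Rs\ge cL^{-2s}$ as soon as
\begin{equation}\label{eq:three}
n\kappa L^{-2s-1}\big(BL^{-2\nu}+x^{-2}+\kappa L^{-2s}\big)\le3 .
\end{equation}
The first of the three terms is at most $1$ because $L\ge L_1$. So is the second, because $n\kappa L^{-2s-1}\le x$.

In cases (O) and (B), the condition $s\ge\nu+1$ gives $\kappa L^{-2s}\le L^{2-2s}\le BL^{-2\nu}$, so \eqref{eq:three} holds. In case (S), the third term is at most $x\kappa^{1-s}$, so \eqref{eq:three} holds if $x\le\kappa$. Finally, in case (S) with $x>\kappa$,
$$
n\kappa L^{-2s}\,\bar q\le Cx\sqrt\kappa\,x^{-2}\le C,
$$
and \eqref{eq:low2} gives $\Rs\ge cL^{-2s}$. This completes the proof of Theorem~\ref{th:ex}. \qed

\begin{thebibliography}{99}

\bibitem{Abbe} E.~Abbe, T.~Bendory, W.~Leeb, J.~M. Pereira, N.~Sharon, and A.~Singer. Multireference alignment is easier with an aperiodic translation distribution. \emph{IEEE Trans. Inform. Theory}, 65(6):3565--3584, 2019.

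\bibitem{ALSS} O.~Al-Ghattas, A.~Little, D.~Sanz-Alonso, and M.~Sweeney. Functional multi-reference alignment via deconvolution. arXiv:2506.12201, 2025.

\bibitem{BNR} A.~S. Bandeira, J.~Niles-Weed, and P.~Rigollet. Optimal rates of estimation for multi-reference alignment. \emph{Math. Stat. Learn.}, 2(1):25--75, 2020.

\bibitem{BGadat} J.~Bigot and S.~Gadat. A deconvolution approach to estimation of a common shape in a shifted curves model. \emph{Ann. Statist.}, 38(4):2422--2464, 2010.

\bibitem{BGKM} J.~Bigot, S.~Gadat, T.~Klein, and C.~Marteau. Intensity estimation of non-homogeneous Poisson processes from shifted trajectories. \emph{Electron. J. Stat.}, 7:881--931, 2013. arXiv:1105.3625.

\bibitem{BGendre} J.~Bigot and X.~Gendre. Minimax properties of Fr\'echet means of discretely sampled curves. \emph{Ann. Statist.}, 41(2):923--956, 2013.

\bibitem{BoGa} D.~Bontemps and S.~Gadat. Bayesian methods in the Shape Invariant Model (II): Identifiability and posterior contraction rates on functional spaces. arXiv:1302.2044, 2013.

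\bibitem{CaiLow} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39(2):1012--1041, 2011.

\bibitem{DM} A.~Delaigle and A.~Meister. Density estimation with heteroscedastic error. \emph{Bernoulli}, 14(2):562--579, 2008.

\bibitem{DJ} D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81(3):425--455, 1994.

\bibitem{DFZ} Z.~Dou, Z.~Fan, and H.~H. Zhou. Rates of estimation for high-dimensional multi-reference alignment. \emph{Ann. Statist.}, 52(1):261--284, 2024.

\bibitem{JR} I.~M. Johnstone and M.~Raimondo. Periodic boxcar deconvolution and Diophantine approximation. \emph{Ann. Statist.}, 32(5):1781--1804, 2004.

\bibitem{LP} G.~Last and M.~D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. \emph{Probab. Theory Related Fields}, 150:663--690, 2011.

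\bibitem{Louis} T.~A. Louis. Finding the observed information matrix when using the EM algorithm. \emph{J. Roy. Statist. Soc. Ser. B}, 44(2):226--233, 1982.

\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{PZ} V.~M. Panaretos and Y.~Zemel. Amplitude and phase variation of point processes. \emph{Ann. Statist.}, 44(2):771--812, 2016.

\bibitem{PS} M.~Pensky and T.~Sapatinas. Functional deconvolution in a periodic setting: uniform case. \emph{Ann. Statist.}, 37(1):73--104, 2009.

\bibitem{Tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\end{thebibliography}

\end{document}
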